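\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the settling time of reaction network implementations\\ of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson, Joshi, and Deshpande constructed mass-action systems that evaluate feed-forward neural networks to any accuracy in a time that is bounded over all initial conditions. We determine how that time grows with the depth $m$. We take the worst case over all widths, biases, inputs, and initial conditions, and over all weight matrices with absolute row sums at most $w$. For their smoothed ReLU construction with smoothing parameter $h$, the time to reach a fixed accuracy is (i) bounded if $w<1$, (ii) asymptotic to $\sqrt{m\log m/(2h)}$ if $w=1$, and (iii) asymptotic to $\tau(w)m$, with $\tau(w)$ explicit, if $w>1$. We also treat a general class of constructions, with one species per node and rates affine in the node's weighted input. For each of them we find the critical value of $w$ and, for small tolerances, the exact delay per layer above it. Within this class the time in (ii) can be lowered to order $\log m$, using trimolecular reactions, and no further. The linear order in (iii) is necessary for every mass-action system that holds the output at a positive steady state and has bounded molecularity and turnover. The upper bounds rest on a weighted $L^1$ inequality for a single node, in which neither the bias nor the initial condition appears.
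\end{abstract}

\section{Introduction}

A chemical reaction network usually reports the result of a computation as a limiting concentration. Anyone who runs the network has to read it at a finite time, and needs to know how long to wait. This is a delicate matter in a cell, where the initial concentrations may be unknown or left over from an earlier computation.

Anderson, Joshi, and Deshpande \cite{AJD} raised this question for neural networks. They assign one species to each node and let its concentration obey
\begin{equation}\label{eq:relu}
\dot x=h+\rho x-x^2,
\end{equation}
where $h>0$ and $\rho$ is the bias plus the weighted sum of the concentrations in the previous layer. The steady state is the smoothed ReLU $\frac12(\rho+\sqrt{\rho^2+4h})$. They prove that each fixed network converges exponentially and converges from infinity in finite time. Their induction over the layers does not estimate the resulting time.

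Later work has concentrated on rates of convergence. Anderson and Joshi \cite{AJ} build arithmetic circuits whose asymptotic rate has a lower bound independent of the input and of the number of steps. Fan, Gao, He, and Chen \cite{FGHC} bound the asymptotic rate of a module by the dominant eigenvalue of its Jacobian. An error analysis of a clocked chemical neural network is given in \cite{FZGD}, and the time a fixed system needs as the precision increases is studied in \cite{CH}. An asymptotic rate need not reveal the cost of depth. For \eqref{eq:relu}, every eigenvalue at the steady state is at most $-2\sqrt h$, whatever the depth and the weights. Dependence on length has been studied for signaling cascades, through linearization \cite{HNR} and traveling waves \cite{JF}, and in control theory under the name of string stability \cite{SH}. We know of no earlier sharp estimate, in terms of depth, for the convergence of a chemical neural network from arbitrary initial conditions.

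This leaves three questions.
\begin{enumerate}
\item Is there a waiting time that depends only on the depth, the size of the weights, and the accuracy?
\item What is the least such time?
\item Can a different reaction network do better?
\end{enumerate}

Let $T_m(w,\eps)$ be the least time after which every node is within $\eps$ of its activation, for all networks of depth $m$ whose weight matrices have absolute row sums at most $w$, all inputs, and all initial conditions. For \eqref{eq:relu} and fixed $\eps$, Theorem \ref{thm:relu} shows that, as $m\to\infty$,
\[
T_m(w,\eps)=
\begin{cases}
O(1), & w<1,\\[3pt]
(1+o(1))\sqrt{\dfrac{m\log m}{2h}}, & w=1,\\[10pt]
(1+o(1))\dfrac{m}{\sqrt h}\,\displaystyle\min_{0<\nu<1}\frac1{2\nu}\log\frac{w}{1-\nu^2}, & w>1.
\end{cases}
\]
All three upper bounds follow from one explicit inequality, which is valid at every depth and time.

The threshold and the linear law belong to a general theory. Theorem \ref{thm:main} covers the \emph{edgewise} systems of Definition \ref{def:edgewise}, which have one species per node and a rate that is affine in $\rho$. They include the systems of \cite{AJD} whose activation functions grow like $\rho^{1/k}$. Above the threshold, and for small $\eps$, the worst delay per layer is exactly the one predicted by linearizing at steady states, even though the initial conditions are unrestricted.

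For the third question, we show that a trimolecular variant of \eqref{eq:relu}, with the same species and steady states, settles in time of order $\log m$ when $w=1$. No edgewise system with this activation function achieves a smaller order (Theorem \ref{thm:log}). When $w>1$, linear time is needed by any mass-action system that holds the output at a positive steady state and has bounded molecularity and turnover (Proposition \ref{prop:any}).

Several of our tools adapt known ideas. Enclosing a system in a doubled monotone system is a device from \cite{GH,ESS}. The weighted inequality is a relative of the $L^1$ contraction principle for conservation laws \cite{K}, with depth in the role of time. The formula for the delay, and the use of blocks to bound it from below, parallel the theory of spreading speeds and branching random walks \cite{Ki,W}.

We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, and apply these operations and $|\cdot|$ to matrices entrywise. The largest absolute row sum of $W$ is $\|W\|$. The relation $A\sim B$ means $A/B\to1$, and $N_\lambda$ is a Poisson random variable with mean $\lambda$.

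Section \ref{sec:networks} introduces the two kinds of network and the settling time. Section \ref{sec:general} develops the general theory, and Section \ref{sec:relu} treats the smoothed ReLU. Section \ref{sec:example} evaluates the bounds in an example. Standard facts are collected in Appendix \ref{appendix}.

\section{Reaction networks and neural networks}\label{sec:networks}

A \emph{reaction network} on species $X_1,\dots,X_n$ is a finite set of reactions $Y\to\widehat Y$, with $Y,\widehat Y\in\mathbb Z_{\ge0}^n$. Under \emph{mass-action kinetics} each reaction has a rate $\lambda_{Y\to\widehat Y}(x)$ equal to a positive constant times $\prod_i x_i^{Y_i}$, and
\[
\dot x=\sum_{Y\to\widehat Y}\lambda_{Y\to\widehat Y}(x)(\widehat Y-Y).
\]
The \emph{molecularity} is the largest value of $\sum_iY_i$ over the reactions. A species is \emph{enzymatic} if no reaction changes it, and \emph{dynamic} otherwise. We absorb into the rate constants the enzymes that store the weights, the biases, and $h$ in \cite{AJD}.

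A \emph{neural network} of depth $m$ with activation function $\varphi$ has weights $W^\ell\in\R^{c_\ell\times c_{\ell-1}}$ and biases $\beta^\ell\in\R^{c_\ell}$ for $1\le\ell\le m$. Its \emph{activations} on the input $d\in\R^{c_0}_{\ge0}$ are $a^0=d$ and $a^\ell=\varphi(W^\ell a^{\ell-1}+\beta^\ell)$.

The reaction networks in \cite{AJD} are assembled one edge at a time. The following definition retains that feature.

\begin{definition}\label{def:edgewise}
An \emph{edgewise activation system} is an equation
\[
\dot x=f(\rho,x)=p(x)+\rho\,s(x),
\]
where $p$ and $s$ are real polynomials such that
\begin{enumerate}
\item $p(0)>0$, $s(0)=0$, and $s>0$ on $(0,\infty)$;
\item the function $Z=-p/s$ satisfies $Z'>0$ on $(0,\infty)$, and $Z(u)\to\infty$ as $u\to\infty$.
\end{enumerate}
Then $Z$ maps $(0,\infty)$ onto $\R$, and $f(\rho,x)=s(x)(\rho-Z(x))$ for $x>0$. The \emph{activation function} of the system is $\varphi=Z^{-1}$. \hfill$\triangle$
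\end{definition}

To a neural network with this activation function we associate the system
\begin{equation}\label{eq:system}
x^0\equiv d,\qquad \dot x_i^\ell=f\big((W^\ell x^{\ell-1}+\beta^\ell)_i,\,x_i^\ell\big),\qquad 1\le\ell\le m.
\end{equation}
Every negative monomial in $\dot x_i^\ell$ contains $x_i^\ell$, so this is a mass-action system with one reaction for each monomial. We have $f(\rho,0)>0$, and $f(\rho,x)<0$ for $x>\varphi(\rho)$. Hence solutions with nonnegative initial values exist for all time, and layers $1,\dots,m$ are positive for $t>0$.

\begin{example}\label{ex:q}
The systems of \cite{AJD} are $\dot x=h+\rho x-(q-1)x^q$, with $h>0$ and $q\ge2$ an integer. They are edgewise, with $s(u)=u$ and $Z(u)=(q-1)u^{q-1}-h/u$. The case $q=2$ is \eqref{eq:relu}, which is bimolecular. \hfill$\square$
\end{example}

\begin{definition}
Fix an edgewise activation system and $w>0$. The \emph{worst-case error} is
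\[
\EE_m(w,t)=\sup\ \max_{\ell,i}|x_i^\ell(t)-a_i^\ell|.
\]
The supremum is over all neural networks of depth $m$ with $\|W^\ell\|\le w$ for every $\ell$, all inputs, and all nonnegative initial conditions for \eqref{eq:system}. The \emph{settling time} is $T_m(w,\eps)=\inf\{t>0:\EE_m(w,t)\le\eps\}$. \hfill$\triangle$
\end{definition}

The error $\EE_m(w,t)$ is nondecreasing in $m$. It is nonincreasing in $t$, because every state is an admissible initial condition.

Our lower bounds use \emph{chains}, by which we mean networks of width one with every weight equal to $w$. Any positive numbers $u_0,\dots,u_m$ are the activations of a chain: take $d=u_0$ and $\beta^\ell=Z(u_\ell)-wu_{\ell-1}$.

\section{Settling times of edgewise systems}\label{sec:general}

Fix an edgewise activation system. Near an activation $u$, a node relaxes at rate $r(u)=s(u)Z'(u)$. Let $j\ge1$ be the order of the zero of $s$ at $0$. As $u\to0$ we have $r(u)\sim jp(0)/u$ and $Z'(u)\to\infty$. As $u\to\infty$, the rational function $Z'$ has a limit in $(0,\infty]$. Hence there is a $c>0$ with
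\begin{equation}\label{eq:growth}
s(u)\ge cu^j,\qquad r(u)\ge c(u+1/u)\qquad\text{for all }u>0,
\end{equation}
and the numbers
\[
w_c=\inf_{u>0}Z'(u),\qquad r_*=\min_{u>0}r(u)
\]
are positive. Note that $1/w_c$ is the Lipschitz constant of $\varphi$. For $0<\mu<r_*$ and $w>w_c$, put
\[
\Gamma(\mu)=\inf_{u>0}\Big(Z'(u)-\frac{\mu}{s(u)}\Big),\qquad
\tau(w)=\inf_{0<\mu<r_*}\frac1\mu\log\frac{w}{\Gamma(\mu)}.
\]
Thus $1/\Gamma(\mu)$ is the supremum of the factors by which a linearized node amplifies an input proportional to $e^{-\mu t}$. We have $w_c(1-\mu/r_*)\le\Gamma(\mu)\le w_c$, and so $0<\tau(w)<\infty$.

\begin{theorem}\label{thm:main}
The following hold for every edgewise activation system.
\begin{enumerate}
\item[(a)] If $w<w_c$, then $\sup_mT_m(w,\eps)<\infty$ for all $\eps>0$.
\item[(b)] If $w>w_c$, then $T_m(w,\eps)\sim\tau(w)m$ as $m\to\infty$, for every sufficiently small $\eps>0$. If $w>\lim_{u\to\infty}Z'(u)$, this holds for every $\eps>0$.
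\item[(c)] If $Z'(u)\to\infty$ as $u\to\infty$, then $\sup_mT_m(w_c,\eps)<\infty$ for all $\eps>0$.
\end{enumerate}
\end{theorem}

The hypothesis of (c) says that $\varphi$ grows sublinearly. It holds in Example \ref{ex:q} for every $q\ge3$.

\subsection{Upper bounds}

Solutions of \eqref{eq:system} may oscillate, so an integral estimate does not immediately control their value at a given time. We first enclose them between functions that are monotone in time.

\begin{lemma}\label{lem:envelope}
Let $x$ solve \eqref{eq:system} with positive initial values in layers $1,\dots,m$. There are nondecreasing functions $\ul x_i^\ell$ and nonincreasing functions $\ol x_i^\ell$, with $\ul x^0=\ol x^0=d$, such that $x_i^\ell(t)$ and $a_i^\ell$ both lie in $[\ul x_i^\ell(t),\ol x_i^\ell(t)]$. For $\ell\ge1$ they are positive and solve the activation system with inputs $\ul\rho_i^\ell$ and $\ol\rho_i^\ell$ satisfying
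\[
\ol\rho^\ell-\ul\rho^\ell=|W^\ell|\,(\ol x^{\ell-1}-\ul x^{\ell-1}).
\]
\end{lemma}

\begin{proof}
Given layer $\ell-1$, define
\[
\ol\rho^\ell=W^\ell_+\ol x^{\ell-1}-W^\ell_-\ul x^{\ell-1}+\beta^\ell,\qquad
\ul\rho^\ell=W^\ell_+\ul x^{\ell-1}-W^\ell_-\ol x^{\ell-1}+\beta^\ell.
\]
The first is nonincreasing and the second is nondecreasing. Both $W^\ell x^{\ell-1}(t)+\beta^\ell$ and $W^\ell a^{\ell-1}+\beta^\ell$ lie between them. Solve the activation system with these inputs, starting from
\[
\ol x_i^\ell(0)=\max\{x_i^\ell(0),\varphi(\ol\rho_i^\ell(0))\},\qquad
\ul x_i^\ell(0)=\min\{x_i^\ell(0),\varphi(\ul\rho_i^\ell(0))\}.
\]
These values enclose $x_i^\ell(0)$ and $a_i^\ell$. Lemma \ref{lem:comparison} gives both the enclosure for all time and the monotonicity.
\end{proof}

The next estimate is the main tool of the paper. Its weight $\psi$ vanishes at time zero, which removes the initial condition.

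\begin{prop}\label{prop:key}
Let $\gamma,t>0$, and let $\psi\in C^1[0,t]$ satisfy $\psi(0)=0$ and $\psi>0$ on $(0,t]$. Put
\begin{equation}\label{eq:C}
C=\int_0^t\!\int_0^\infty\Big(\frac{\psi'(v)}{s(u)}-\psi(v)\big(Z'(u)-\gamma\big)\Big)_+du\,dv.
\end{equation}
Then
\[
\EE_m(w,t)\le\frac{C}{\int_0^t\psi(v)\,dv}\sum_{k=0}^{m-1}\frac{w^k}{\gamma^{k+1}}.
\]
\end{prop}

\begin{proof}
By continuous dependence it suffices to treat positive initial values. Fix a node, suppress its indices, and use Lemma \ref{lem:envelope} to define
\[
\Delta=\ol x-\ul x\ge0,\qquad \eta=\int_{\ul x}^{\ol x}\frac{du}{s(u)}\ge0.
\]
Since $\dot x/s(x)=\rho-Z(x)$ for any positive solution, we have $\dot\eta=\ol\rho-\ul\rho-\int_{\ul x}^{\ol x}Z'(u)\,du$. Therefore
\[
(\psi\eta)'=\psi(\ol\rho-\ul\rho)-\gamma\psi\Delta+\int_{\ul x}^{\ol x}\Big(\frac{\psi'}{s(u)}-\psi\big(Z'(u)-\gamma\big)\Big)du.
\]
The function $\psi\eta$ is zero at time $0$ and nonnegative at time $t$. Integrating gives
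\begin{equation}\label{eq:L1}
\gamma\int_0^t\psi\Delta\le\int_0^t\psi(\ol\rho-\ul\rho)+C.
\end{equation}

Let $I_\ell=\max_i\int_0^t\psi\Delta_i^\ell$. Then $I_0=0$, and \eqref{eq:L1} with Lemma \ref{lem:envelope} gives $\gamma I_\ell\le wI_{\ell-1}+C$. Hence $I_\ell\le C\sum_{k<m}w^k\gamma^{-k-1}$ for $\ell\le m$. Finally, $\Delta_i^\ell$ is nonincreasing, so
\[
|x_i^\ell(t)-a_i^\ell|\int_0^t\psi\le\Delta_i^\ell(t)\int_0^t\psi\le I_\ell.\qedhere
\]
\end{proof}

To see that $C$ can be made finite, set $n=j+2$. For each $b>0$ there is a constant $C_b$ such that
\begin{equation}\label{eq:finite}
\int_0^\infty\Big(\frac{\lambda}{s(u)}-bZ'(u)\Big)_+du\le C_b\lambda^n\qquad\text{for all }\lambda>0.
\end{equation}
Indeed, the integrand is positive only where $br(u)<\lambda$. By \eqref{eq:growth}, both $u$ and $1/u$ are then less than $\lambda/(bc)$, and the integrand is at most $(\lambda/c)(\lambda/(bc))^j$.

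\begin{proof}[Proof of Theorem \ref{thm:main}(a) and of the upper bound in (b)]
Fix $0<\mu<r_*$ and $0<\gamma<\Gamma(\mu)$. Use the $C^1$ weight given by $\psi(v)=(\mu v/n)^n$ for $v\le n/\mu$ and $\psi(v)=e^{\mu v-n}$ for $v\ge n/\mu$.

For $v\ge n/\mu$ the integrand in \eqref{eq:C} vanishes, by the definition of $\Gamma$. For $v<n/\mu$, note that $Z'-\gamma\ge bZ'$ with $b=1-\gamma/w_c>0$. By \eqref{eq:finite}, the inner integral is then at most $\psi(v)C_b(n/v)^n=C_b\mu^n$. So $C$ is bounded in $t$, and
\[
\EE_m(w,t)\le C'e^{-\mu t}\sum_{k=0}^{m-1}(w/\gamma)^k\qquad\text{for }t\ge(n+1)/\mu,
\]
with $C'$ independent of $m$ and $t$.

If $w<w_c$, we can take $\mu$ small and $\gamma>w$, which proves (a). If $w>w_c$, we obtain $\limsup_m T_m(w,\eps)/m\le\mu^{-1}\log(w/\gamma)$ for every $\eps$. Now let $\gamma\uparrow\Gamma(\mu)$ and take the infimum over $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
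Apply Proposition \ref{prop:key} with $t=1$, $\gamma=2w_c$, and $\psi(v)=v^n$. The integrand in \eqref{eq:C} is at most
\[
v^n\Big(\frac{n}{v\,s(u)}-\frac{Z'(u)}2\Big)_++\Big(\gamma-\frac{Z'(u)}2\Big)_+.
\]
The first term is integrable by \eqref{eq:finite}. The second is bounded and vanishes for large $u$. Hence $\EE_m(w_c,1)\le B$ for some $B$ independent of $m$.

Let $H(u)=Z(u)-w_cu$. Its derivative is rational, nonnegative, and tends to infinity as $u\to\infty$. Also $H(0+)=-\infty$. So $H$ is strictly increasing and $\inf_{u>0}(H(u+\eps)-H(u))>0$. We claim that
\[
\omega=\inf\{s(x)|H(x)-H(a)|:\ x,a>0,\ |x-a|\ge\eps\}>0.
\]
For $x$ bounded away from $0$ this follows from \eqref{eq:growth}. For $x<\eps$ we must have $a>\eps$, and $s(x)(H(\eps)-H(x))\to p(0)>0$ as $x\to0$. This proves the claim.

Let $E(t)$ be the largest error in a given network, and suppose that $E(t)\ge\eps$. At each node attaining the maximum we have $|\rho-Z(a)|\le w_cE$, and therefore
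\[
\frac{d}{dt}|x-a|\le s(x)\big(w_cE-|Z(x)-Z(a)|\big)=-s(x)|H(x)-H(a)|\le-\omega.
\]
Thus the upper right derivative of $E$ is at most $-\omega$ whenever $E\ge\eps$. It follows that $T_m(w_c,\eps)\le1+B/\omega$.
\end{proof}

\subsection{The matching lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(b)]
Fix $0<\sigma<\tau(w)$. We construct a block of $K$ nodes that retains a small error for a time $\sigma K$ after its own input has become correct. We then place many copies in series.

\medskip\noindent\textbf{Step 1.} We choose the activations in the block. For $u>0$ define
\[
F_u(\mu)=\log\frac{w\,s(u)}{r(u)-\mu}-\sigma\mu\qquad\text{for }0\le\mu<r(u),
\]
and $F_u(\mu)=\infty$ for $\mu\ge r(u)$. Each $F_u$ is convex, lower semicontinuous, and bounded below. For every $\mu\in[0,r_*]$ there is a $u$ with $F_u(\mu)>0$. At $\mu=0$ this holds because $w>w_c$, and in the interior because $\sigma<\tau(w)$. At $\mu=r_*$ we take a minimizer of $r$.

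By compactness there are finitely many points $v_i$, including a minimizer of $r$, and a $\delta>0$ such that $\max_iF_{v_i}\ge\delta$ on $[0,r_*]$. Lemma \ref{lem:convex} gives a convex combination with $\sum_i\alpha_iF_{v_i}\ge\delta$ on $[0,r_*)$. Take $\lfloor M\alpha_i\rfloor+1$ copies of each $v_i$. The corresponding sum of functions is at least $M\delta-O(1)$. For large $M$ we thus obtain a list $u_1,\dots,u_K$ with
\[
\inf_{\mu\ge0}\sum_{k=1}^KF_{u_k}(\mu)>0.
\]

Let $A_k=\prod_{i\le k}w/Z'(u_i)$, and let $S_k$ be a sum of independent exponential random variables with rates $r(u_1),\dots,r(u_k)$. Then
\[
\sum_{k=1}^KF_{u_k}(\mu)=\log A_K+\log\mathbb E e^{\mu S_K}-\mu\sigma K.
\]
By Lemma \ref{lem:cramer}, the quantity $A_K\Prob(S_K>\sigma K)$ tends to infinity if the list is replaced by more and more repetitions of itself. We may therefore assume that
\begin{equation}\label{eq:block}
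A_K\Prob(S_K>\sigma K)>1.
\end{equation}

\noindent\textbf{Step 2.} Consider a section of a chain with activations $u_1,\dots,u_K$. Write $e_k=x^k-u_k$, and let $e_0$ be the error of the node that feeds it. For $\kappa\ge0$, let $\xi(\kappa)$ be the vector of steady-state errors when $e_0\equiv\kappa$. That is,
\[
\xi_0=\kappa,\qquad u_k+\xi_k=\varphi(Z(u_k)+w\xi_{k-1}).
\]
Let $\widehat e_1,\dots,\widehat e_K$ be the errors when the block starts from $\xi(\kappa)$ and $e_0\equiv0$. They are nonincreasing, by Lemma \ref{lem:comparison} and induction on $k$. Their derivatives $y_k$ with respect to $\kappa$ at $\kappa=0$ solve
\[
\dot y_k=-r(u_k)y_k+w\,s(u_k)y_{k-1},\qquad y_k(0)=A_k,\qquad y_0\equiv0.
\]
The solution is $y_k(t)=A_k\Prob(S_k>t)$. By \eqref{eq:block} we can fix a small $\kappa>0$ with $\widehat e_K(\sigma K)\ge\kappa$. Then $\widehat e_K\ge\kappa$ on $[0,\sigma K]$.

Place $N$ blocks in series, and start each from $\xi(\kappa)$. All errors remain nonnegative, by comparison. Suppose that the error entering a block is at least $\kappa$ on $[0,t_0)$. Compare it with the incoming error $\kappa\mathbf 1_{[0,t_0)}$, for which the errors in the block are $\widehat e_k((t-t_0)_+)$. This shows that the error leaving the block is at least $\kappa$ on $[0,t_0+\sigma K]$. Starting with $t_0=0$, we find that the last block has output error at least $\kappa$ on $[0,N\sigma K]$.

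\medskip\noindent\textbf{Step 3.} We amplify $\kappa$ to a size that does not depend on $\sigma$. Since $w>w_c$, there are $b,\eps_0>0$ and $\theta>1$ with $\theta Z'\le w$ on $[b,b+\eps_0]$. If $w>\lim_{u\to\infty}Z'(u)$, then $\eps_0$ can be arbitrarily large. For $y>0$,
\[
\varphi(Z(b)+wy)\ge b+\min(\theta y,\eps_0).
\]
A node with activation $b$ that starts at $\varphi(Z(b)+wy)$ does not fall below that value while its incoming error is at least $y$. So we can append $L$ such nodes, with $L$ independent of $N$, to obtain an error of at least $\eps_0$ on $[0,N\sigma K]$.

Hence $T_{NK+L}(w,\eps)\ge N\sigma K$ for $\eps<\eps_0$. Monotonicity in $m$ gives $\liminf_mT_m(w,\eps)/m\ge\sigma$, and we let $\sigma\uparrow\tau(w)$.
\end{proof}

\section{Settling times with a smoothed ReLU activation function}\label{sec:relu}

Throughout this section $h>0$ is fixed and $Z(u)=u-h/u$, so that $w_c=1$. We first analyze \eqref{eq:relu}, and then ask how far it can be improved.

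\subsection{The original construction}

\begin{theorem}\label{thm:relu}
For the activation system \eqref{eq:relu}, and all $m\ge1$, $w,t>0$, and $0<\mu<2\sqrt h$,
\begin{equation}\label{eq:explicit}
\EE_m(w,t)\le\frac{2\mu}{\cosh(\mu t)-1}\sum_{k=0}^{m-1}w^k\Big(1-\frac{\mu^2}{4h}\Big)^{-k-1}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $w<1$, then $\displaystyle\sup_mT_m(w,\eps)\sim\frac{\log(1/\eps)}{2\sqrt{h(1-w)}}$ as $\eps\to0$.
\item[(b)] For each $\eps>0$, as $m\to\infty$,
\[
T_m(1,\eps)^2=\frac m{2h}\big(\log m-\log\log m+O(1)\big).
\]
\item[(c)] If $w>1$, then for each $\eps>0$, as $m\to\infty$,
\[
T_m(w,\eps)\sim\tau(w)m,\qquad \tau(w)=\frac1{\sqrt h}\min_{0<\nu<1}\frac1{2\nu}\log\frac w{1-\nu^2}.
\]
\end{enumerate}
\end{theorem}

The lower bounds in (a) and (b) come from chains that start empty.

\begin{lemma}\label{lem:poisson}
For \eqref{eq:relu}, $0<w\le1$, and every $a>0$,
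\[
\EE_m(w,t)\ge a\,w^{m-1}e^{-ht/a}\,\Prob(N_{at}\le m-1).
\]
\end{lemma}

\begin{proof}
Take the chain with all activations equal to $a$, and let $x^\ell(0)=0$ for $\ell\ge1$. The deficits $e_\ell=a-x^\ell$ satisfy $e_0=0$ and
\begin{equation}\label{eq:deficit}
\dot e_\ell=-\frac hae_\ell-(a-e_\ell)(e_\ell-we_{\ell-1}).
\end{equation}
Put $\widehat e_\ell(t)=aw^{\ell-1}e^{-ht/a}\Prob(N_{at}\le\ell-1)$. Then $\widehat e_0=0$, and for $\ell\ge1$,
\[
0\le w\widehat e_{\ell-1}\le\widehat e_\ell\le a,\qquad
\frac d{dt}\widehat e_\ell=-\frac ha\widehat e_\ell-a(\widehat e_\ell-w\widehat e_{\ell-1}).
\]
So $\widehat e$ satisfies \eqref{eq:deficit} with $\le$ in place of equality, and $a-\widehat e$ is a nonnegative supersolution of the chain. Lemma \ref{lem:comparison} and induction on $\ell$ give $x^\ell\le a-\widehat e_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Here $s(u)=u$ and $Z'(u)=1+h/u^2$. Thus $r_*=2\sqrt h$ and $\Gamma(\mu)=1-\mu^2/(4h)$. Part (c) is Theorem \ref{thm:main}(b) with $\mu=2\sqrt h\,\nu$.

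To prove \eqref{eq:explicit}, apply Proposition \ref{prop:key} with $\gamma=\Gamma(\mu)$ and $\psi(v)=\sinh(\mu v)$. The substitutions $y=\mu v$ and $u=(2h/\mu)e^z$ give
\[
C\le\int_{-\infty}^\infty\int_0^\infty(\cosh y-\cosh z\,\sinh y)_+\,dy\,dz.
\]
For $z\ne0$ the integrand is positive exactly when $y<y_0$, where $\sinh y_0=1/|\sinh z|$ and $\cosh y_0=\cosh z/|\sinh z|$. The inner integral is therefore
\[
\sinh y_0-\cosh z\,(\cosh y_0-1)=\cosh z-|\sinh z|=e^{-|z|}.
\]
Hence $C\le2$. Since $\int_0^t\psi=(\cosh(\mu t)-1)/\mu$, we obtain \eqref{eq:explicit}.

For (a), let $\mu_0=2\sqrt{h(1-w)}$. If $\mu<\mu_0$, the sum in \eqref{eq:explicit} is bounded in $m$. So $\sup_m\EE_m(w,t)=O(e^{-\mu t})$ as $t\to\infty$. Conversely, Lemma \ref{lem:poisson} with $a=\sqrt{h/(1-w)}$ gives
\[
\sup_m\EE_m(w,t)\ge ae^{-ht/a}\max_kw^k\Prob(N_{at}=k)=ae^{-\mu_0t}\max_k\Prob(N_{wat}=k).
\]
By Chebyshev's inequality, the last maximum is at least a constant times $t^{-1/2}$ for $t\ge1$. This proves (a).

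For (b), suppose that $t^2/m\to\infty$ and $t^4/m^3\to0$. Take $\mu=2ht/m$. The sum in \eqref{eq:explicit} is then at most
\[
\frac{4h}{\mu^2}\Big(1-\frac{ht^2}{m^2}\Big)^{-m}\sim\frac{4h}{\mu^2}e^{ht^2/m},
\]
and the factor in front of it is asymptotic to $4\mu e^{-2ht^2/m}$. For a lower bound take $a=m/t$ in Lemma \ref{lem:poisson}, and use $\Prob(N_m\le m-1)\to\frac12$. Together these give
\[
\big(\tfrac12-o(1)\big)\frac mt\,e^{-ht^2/m}\le\EE_m(1,t)\le\big(8+o(1)\big)\frac mt\,e^{-ht^2/m}.
\]
If $t^2=\frac m{2h}(\log m-\log\log m+y)$ with $y$ fixed, then $(m/t)e^{-ht^2/m}\to\sqrt{2h}\,e^{-y/2}$. So the error is eventually below $\eps$ when $y$ is large and positive, and eventually above $\eps$ when $y$ is large and negative.
\end{proof}

The slow chains for (b) have activations of order $\sqrt{m/\log m}$. In those for (c), once $\sigma<\tau(w)$ is fixed, the activations, biases, and initial values are bounded independently of $m$.

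\subsection{Modifying the construction}

Suppose that an edgewise system has the smoothed ReLU as its activation function. Writing $s(x)=xg(x)$, we find $p=-sZ=g(x)(h-x^2)$. These systems are therefore exactly
\begin{equation}\label{eq:g}
\dot x=g(x)(h+\rho x-x^2),\qquad g\text{ a polynomial that is positive on }[0,\infty).
\end{equation}
A constant $g$ only rescales time. The choice $g(x)=1+x$ is trimolecular: it adds a copy of each reaction, catalyzed by the species which that reaction changes.

\begin{theorem}\label{thm:log}
For \eqref{eq:g} with $g$ nonconstant, and for every $\eps>0$,
\[
0<\sup_{b>0}\frac bh\int_b^\infty\frac{du}{ug(u)}\le\liminf_{m\to\infty}\frac{T_m(1,\eps)}{\log m}\le\limsup_{m\to\infty}\frac{T_m(1,\eps)}{\log m}\le\sup_{u>0}\frac u{hg(u)}<\infty.
\]
For $g(x)=1+x$ we have $T_m(1,\eps)\sim h^{-1}\log m$ and
\begin{equation}\label{eq:fast}
\EE_m(1,t)\le\frac{hm}{e^{ht}-1-ht}.
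\end{equation}
\end{theorem}

\begin{proof}
We begin with the upper bound. Let $\mu=h\inf_{u>0}g(u)/u$, which is positive since $g$ is nonconstant. Let $\theta(u)=\mu u/(hg(u))\le1$. Apply Proposition \ref{prop:key} with $\gamma=1$ and $\psi(v)=e^{\mu v}-1$. The integrand in \eqref{eq:C} is $hu^{-2}\big(1-(1-\theta(u))e^{\mu v}\big)_+$. Integrating first in $v$ gives
\[
C\le\frac h\mu\int_0^\infty\frac{-\log(1-\theta(u))-\theta(u)}{u^2}\,du.
\]
This integrand is bounded near $0$, where $\theta(u)=O(u)$. Since $1-\theta$ is a nonzero rational function, the integrand has at most finitely many logarithmic singularities and is $O(u^{-2}\log u)$ at infinity. So the integral is finite, and
\begin{equation}\label{eq:tail}
\EE_m(1,t)\le C'me^{-\mu t}\qquad\text{for }t\ge1,
\end{equation}
with $C'$ independent of $m$ and $t$. This gives the stated upper bound. If $g(u)=1+u$, then $\mu=h$ and the integrand is the derivative of $-\log(1+u)/u$. Thus $C\le1$, which gives \eqref{eq:fast}.

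For the lower bound, fix $b,A>0$ and define
\[
a_m=b+A,\qquad a_{\ell-1}=a_\ell+\frac hb-\frac h{a_\ell}.
\]
These are the activations of the chain with weights $1$, biases $-h/b$, and input $a_0$. Put $A_\ell=a_\ell-b$ and $\delta=h/b-h/(b+A)>0$. Then
\[
\frac{A_{\ell-1}}{A_\ell}=1+\frac h{a_\ell b},\qquad \delta\le A_{\ell-1}-A_\ell\le\frac hb.
\]
Start every non-input node at $b$. Since $Z(b)=b-h/b$, comparison gives $b\le x^\ell\le a_\ell$. The deficits $e_\ell=a_\ell-x^\ell$, with $e_0=0$, therefore satisfy
\[
\frac{\dot x^\ell}{s(x^\ell)}=e_\ell\Big(1+\frac h{a_\ell x^\ell}\Big)-e_{\ell-1}\le\frac{A_{\ell-1}}{A_\ell}e_\ell-e_{\ell-1}.
\]
They tend to zero and are integrable, by \eqref{eq:tail}. Divide by $A_{\ell-1}$, integrate over all time, and sum over $\ell$. The right side telescopes, and we obtain
\begin{align*}
\frac1A\int_0^\infty e_m\,dt&\ge\sum_{\ell=1}^m\frac1{A_{\ell-1}}\int_b^{a_\ell}\frac{du}{s(u)}\\
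&\ge\sum_{k=1}^m\frac1{A+kh/b}\int_b^{b+(k-1)\delta}\frac{du}{s(u)}=(J_b+o(1))\log m,
\end{align*}
where $J_b=(b/h)\int_b^\infty du/s(u)$.

On the other hand, $e_m\le A$ at all times and $e_m\le\eps$ after time $T_m(1,\eps)$. Using \eqref{eq:tail} after time $\mu^{-1}\log m$, we get
\[
\int_0^\infty e_m\,dt\le A\,T_m(1,\eps)+\frac\eps\mu\log m+O(1).
\]
Hence $\liminf_mT_m(1,\eps)/\log m\ge J_b-\eps/(A\mu)$. Let $A\to\infty$ and take the supremum over $b$. For $g(u)=1+u$ we have $J_b=(b/h)\log(1+1/b)\to1/h$ as $b\to\infty$, so the two bounds agree.
\end{proof}

Thus $\log m$ is the best order that an edgewise system can achieve for the smoothed ReLU at $w=1$. We do not know whether an activation system that is nonlinear in $\rho$ can settle in a time independent of depth.

\subsection{Arbitrary reaction networks}

Any system can be accelerated by scaling its rate constants, so a lower bound for all reaction networks needs a normalization. We say that a positive steady state $x^*$ has \emph{turnover} at most $R$ if
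\[
\sum_{Y\to\widehat Y}|\widehat Y_i-Y_i|\,\lambda_{Y\to\widehat Y}(x^*)\le Rx_i^*\qquad\text{for every dynamic species }X_i.
\]

Let $w>1$, and choose $a>0$ so that $\theta=wa^2/(a^2+h)>1$. Let $\Psi_m$ be the function computed by the smoothed ReLU chain of depth $m$ whose activations on the input $a$ all equal $a$. On that input, its implementation by \eqref{eq:relu} has turnover independent of $m$. The following simple sensitivity estimate shows that this implementation has the optimal order of growth, even if auxiliary species and feedback are allowed.

\begin{prop}\label{prop:any}
Consider a mass-action system of molecularity at most $Q$, with an enzymatic input species and an output species $X_1$. Suppose that on input $a$ it has a positive steady state $x^*$ with $x_1^*=\Psi_m(a)$ and turnover at most $R$. Let $0<\eps\le a/Q$ and $d=a+2\eps\theta^{-m}$. If the solution with input $d$ and initial value $x^*$ satisfies $|x_1(T)-\Psi_m(d)|\le\eps$, then
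\[
T\ge\frac{m\log\theta-\log2}{2QR}.
\]
\end{prop}

\begin{proof}
We may assume that $\theta^m>2$. The function $\varphi$ is increasing and convex, with $w\varphi'(Z(a))=\theta$. So $\Psi_m(d)\ge a+2\eps$, and $x_1(T)\ge a+\eps$.

Put $U_0=2\eps\theta^{-m}/a$ and $U(t)=\max\{U_0,\max_i|x_i(t)/x_i^*-1|\}$, where $i$ runs over the dynamic species. Then $U$ first reaches $\eps/a\le1/Q$ at some time $t_1\le T$. Until then, the relative change of each reaction rate from its value at the original steady state is at most $(1+U)^Q-1\le2QU$. The original rates balance, so $|\dot x_i|\le2QRx_i^*U$. Hence $U(t)\le U_0+2QR\int_0^tU$ on $[0,t_1]$. Gr\"onwall's inequality gives $\eps/a\le U_0e^{2QRt_1}$, and the claim follows.
\end{proof}

\section{An example}\label{sec:example}

Take $h=1$, $\eps=10^{-2}$, and $m=10^4$. The table evaluates the bounds proved above. Each upper bound holds for every width, input, choice of biases, and initial condition.

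\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|l|}
\hline
System & $w$ & Settling time & Obtained from\\
\hline
\eqref{eq:relu} & $1/2$ & at most $7$ & \eqref{eq:explicit} with $\mu=1.2$\\
\eqref{eq:relu} & $1$ & at least $270$ & Lemma \ref{lem:poisson} with $a=m/270$\\
\eqref{eq:relu} & $1$ & at most $320$ & \eqref{eq:explicit} with $\mu=0.064$\\
\eqref{eq:relu} & $2$ & at most $9501$ & \eqref{eq:explicit} with $\mu=1.2$\\
\eqref{eq:g} with $g=1+x$ & $1$ & at most $14$ & \eqref{eq:fast}\\
\hline
\end{tabular}
\end{center}

The bound for $w=2$ may be compared with the exact asymptotic delay per layer, $\tau(2)\approx0.949$. The Jacobian guarantees the same asymptotic rate, namely $2$, in each of the first four rows.

Finally, consider the system $\dot x=1+\rho x-2x^3$ from \cite{AJD}. Here $Z'(u)=4u+u^{-2}$ has its minimum $w_c=3\cdot2^{2/3}$ at $u_0=2^{-1/3}$. By Theorem \ref{thm:main}, the settling time is bounded in depth for every $w\le w_c$. Since $\Gamma(\mu)\le w_c(1-\mu/r(u_0))$, for every $w>w_c$ we have
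\[
\tau(w)\ge\frac1{r(u_0)}=\frac1{3\cdot2^{1/3}}.
\]
This system therefore passes directly from bounded to linear settling time, without the intermediate regime of the smoothed ReLU.

\appendix
\section{Appendix}\label{appendix}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $f$ be an edgewise activation system, and let the inputs below be piecewise continuous.
\begin{enumerate}
\item Suppose that $\rho\le\widetilde\rho$, and that $x,\widetilde x\ge0$ are continuous and piecewise $C^1$, with $x'\le f(\rho,x)$, $\widetilde x'\ge f(\widetilde\rho,\widetilde x)$, and $x(0)\le\widetilde x(0)$. Then $x\le\widetilde x$.
\item Suppose that $\dot x=f(\rho,x)$. If $\rho$ is nonincreasing and $x(0)\ge\varphi(\rho(0))$, then $x$ is nonincreasing. If $\rho$ is nondecreasing and $0\le x(0)\le\varphi(\rho(0))$, then $x$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s\ge0$, we have $(x-\widetilde x)'\le f(\rho,x)-f(\rho,\widetilde x)$. On a bounded time interval this is at most a constant times $|x-\widetilde x|$. Gr\"onwall's inequality for $(x-\widetilde x)_+$ proves the first statement.

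In the nonincreasing case of the second statement, the constant $x(0)$ is a supersolution. So $x(v)\le x(0)$ for every $v\ge0$. The shifted function $x(\cdot+v)$ has input $\rho(\cdot+v)\le\rho$, and hence $x(t+v)\le x(t)$. The other case is symmetric.
\end{proof}

We also use two classical results.

\begin{lemma}[Fan, Glicksberg, and Hoffman \cite{FGH}]\label{lem:convex}
If finitely many real convex functions on a convex set have maximum at least $\delta$ at every point, then some convex combination of them is at least $\delta$ at every point.
\end{lemma}

\begin{lemma}[Cram\'er's theorem {\cite[Section 2.2]{DZ}}]\label{lem:cramer}
Let $V_1,V_2,\dots$ be independent and identically distributed, with $\mathbb Ee^{\mu V_1}$ finite for $\mu$ near $0$. Then, for every real $y$,
\[
\lim_{N\to\infty}\frac1N\log\Prob(V_1+\dots+V_N\ge Ny)=\inf_{\mu\ge0}\big(\log\mathbb Ee^{\mu V_1}-\mu y\big).
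\]
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AJ} D.~F. Anderson and B.~Joshi, \emph{Chemical mass-action systems as analog computers: implementing arithmetic computations at specified speed}, Theoret. Comput. Sci. \textbf{1025} (2025), 114983.

\bibitem{AJD} D.~F. Anderson, B.~Joshi, and A.~Deshpande, \emph{On reaction network implementations of neural networks}, J. R. Soc. Interface \textbf{18} (2021), 20210031; arXiv:2010.13290.

\bibitem{CH} H.-L. Chen and X.~Huang, \emph{Bounded analog complexity}, arXiv:2607.12234 (2026).

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{ESS} G.~A. Enciso, H.~L. Smith, and E.~D. Sontag, \emph{Nonmonotone systems decomposable into monotone systems with negative feedback}, J. Differential Equations \textbf{224} (2006), 205--227.

\bibitem{FGH} K.~Fan, I.~Glicksberg, and A.~J. Hoffman, \emph{Systems of inequalities involving convex functions}, Proc. Amer. Math. Soc. \textbf{8} (1957), 617--622.

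\bibitem{FGHC} Y.~Fan, C.~Gao, S.~He, and J.~Chen, \emph{On the convergence rate lower bound of biochemical computational modules}, arXiv:2608.12109 (2026).

\bibitem{FZGD} Y.~Fan, X.~Zhang, C.~Gao, and D.~Dochain, \emph{Automatic implementation of neural networks through reaction networks, Part II: Error analysis}, IEEE Trans. Automat. Control \textbf{70} (2025), 6372--6387.

\bibitem{GH} J.-L. Gouz\'e and K.~P. Hadeler, \emph{Monotone flows and order intervals}, Nonlinear World \textbf{1} (1994), 23--34.

\bibitem{HNR} R.~Heinrich, B.~G. Neel, and T.~A. Rapoport, \emph{Mathematical models of protein kinase signal transduction}, Mol. Cell \textbf{9} (2002), 957--970.

\bibitem{JF} C.~Jayathilaka and M.~B. Flegg, \emph{Mathematical modeling of biochemical signal propagation in many-stage enzymatic pathways}, arXiv:2604.15716 (2026).

\bibitem{Ki} J.~F.~C. Kingman, \emph{The first birth problem for an age-dependent branching process}, Ann. Probab. \textbf{3} (1975), 790--801.

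\bibitem{K} S.~N. Kru\v zkov, \emph{First order quasilinear equations in several independent variables}, Math. USSR-Sb. \textbf{10} (1970), 217--243.

\bibitem{SH} D.~Swaroop and J.~K. Hedrick, \emph{String stability of interconnected systems}, IEEE Trans. Automat. Control \textbf{41} (1996), 349--357.

\bibitem{W} H.~F. Weinberger, \emph{Long-time behavior of a class of biological models}, SIAM J. Math. Anal. \textbf{13} (1982), 353--396.

\end{thebibliography}

\end{document}
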